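\documentclass{article}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm,mathtools,paralist}

\newtheoremstyle{upright}{0.3cm}{0.3cm}{}{}{\bfseries}{:}{ }{\thmname{#1}\thmnumber{ #2}\thmnote{ (#3)}}
\newtheoremstyle{slanted}{0.3cm}{0.3cm}{\itshape}{}{\bfseries}{:}{ }{\thmname{#1}\thmnumber{ #2}\thmnote{ (#3)}}
\theoremstyle{upright}
\newtheorem{Rem}{Remark}[section]
\newtheorem{Def}[Rem]{Definition}
\newtheorem{Not}[Rem]{Notation}
\newtheorem{Exa}[Rem]{Example}
\theoremstyle{slanted}
\newtheorem{Thm}[Rem]{Theorem}
\newtheorem{Lem}[Rem]{Lemma}
\newtheorem{Kor}[Rem]{Corollary}
\newtheorem{Prp}[Rem]{Proposition}
\numberwithin{equation}{section}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newcommand{\elo}{\mathit{elo}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

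\begin{document}

\title{How far the self-justifying Elo rating can be improved}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The self-justifying Elo rating with parameter $k$ moves by at most $2k$ per game in the $\ell_1$-norm, and it keeps the expected scores of the players close to their actual scores. We ask how much closer any zero-sum rating system with the same limit on its movement can get. For $n\geq3$ players and $k\leq1$, the worst-case discrepancy can be reduced by no more than an absolute factor. If $n$ and $k$ are fixed and the number of games grows, the best factor tends to $1-\frac2n$, and it is reached by solving the fixed point equation twice. Among estimates by the $\ell_q$-norm of a maximum likelihood rating that hold for all numbers of players and games, the self-justifying rating already has the best possible constant.
\end{abstract}

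\section{Introduction}
A rating system has to meet two demands. It should fit the results, in the sense that the points a player is expected to have scored in his or her games are close to the points actually scored. It should also be steady, so that a single game does not move the rating list much. The maximum likelihood rating of Zermelo \cite{Zer} meets the first demand exactly, but it need not exist, and one game can change it arbitrarily. Elo's system \cite{Elo} meets the second demand, but its misfit can grow linearly with the number of games (example \ref{Exaknown}).

Langholf \cite{Lan} proposes a system between the two. His self-justifying rating $x=\elo_k(p)$ of the results $p$ solves the equation $x=k\cdot d(x,p)$, where $d(x,p)$ lists each player's actual points minus expected points. We call $d(x,p)$ the \emph{defect}. Langholf proves that one game changes $x$ by at most $2k$ in the $\ell_1$-norm, just as in the classical system (\cite{Lan}, proposition 4.1). We say that the system has \emph{amplitude} $2k$. Its defect is $x/k$, so within this family a better fit has to be paid for with a larger amplitude.

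We study whether another system can do better at the same amplitude. We admit every rule that turns a sequence of games into ratings of sum zero. The rule may use the order of the games, know their final number, and change the ratings of players who are not involved. The quantity to be minimised is the largest total defect of a group of $s$ out of $n$ players within the first $m$ games. Our results are as follows. In the first three, we assume $k\leq1$, which covers the values used by Elo.
\begin{enumerate}[(1)]
\item Let $L=\ln(km/n^3)$ tend to infinity. Then the worst defect of the self-justifying rating and the smallest worst defect of any system of amplitude $2k$ are
\begin{equation*}
\frac{s(n-s)}{2k}\cdot\bigl(1+o(1)\bigr)\cdot L\qquad\text{and}\qquad\frac{s(n-s)}{2k}\cdot\Bigl(1-\frac2n+o(1)\Bigr)\cdot L\text{,}
\end{equation*}
respectively, uniformly in $n$, $s$ and $k$ (theorem \ref{Thmgames}). For fixed $n\geq3$ and $k$, the room for improvement is thus asymptotically the factor $1-\frac2n$, both in the maximum norm and in the $\ell_1$-norm. It is realised by an explicit `two-step rating' that does not depend on the order of the games (corollary \ref{Korfixed}).
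\item If $km=\cO(n^3)$ and $s\leq\frac n2$, then both quantities are of order $\frac1k\min\{s(km)^{1/3},\sqrt{skm},km\}$ (theorem \ref{Thmplayers}). In particular, in a large pool every system of amplitude $2k$ can be made to misjudge the score of a single player by an amount of order $m^{1/3}k^{-2/3}$, as soon as $km\geq1$.
\item Consequently, the self-justifying rating is optimal up to an absolute factor for all $n\geq3$, all $m$ and all $s$ (corollary \ref{Korall}).
\item Let $1\leq q\leq\infty$. If $y\in\R^n$ is any maximum likelihood rating, then the defect of the self-justifying rating has $\ell_q$-norm at most $\frac{C_q}{k}\norm{y}_q$, where $C_q\in[1,2]$ is Franchetti's constant. Its log-likelihood is within $\frac1{4k}\norm{y}_2^2$ of the maximum (proposition \ref{Prpstrength}). For systems of amplitude $2k$, neither $C_q$ nor $\frac14$ can be replaced by a smaller constant that is valid for all numbers of players (theorem \ref{Thmconst}).
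\end{enumerate}

The lower bounds share one idea. Two groups of players are kept apart for a long time, so the system has to place them relative to each other without evidence. Then a short series of games contradicts its choice. The earlier games prevent the system from deforming the groups, and the amplitude prevents it from moving them fast enough.

All of these are worst-case statements, and the gain in (1) is asymptotic. We do not claim that the two-step rating is preferable in practice. The relation to earlier work is described in remark \ref{Remearlier}.

\section{Preliminaries}

\begin{Not}[Ratings, results]
There are $n\geq2$ players, and $[t]:=\{1,\dots,t\}$. For $v\in\R^n$ and $S\subseteq[n]$, we write $v(S):=\sum_{i\in S}v_i$. As in \cite{Lan}, the rating space is $\cR:=\{x\in\R^n\mid x([n])=0\}$, and $\cP$ is the set of non-negative $n\times n$ matrices with zero diagonal. The entry $p_{ij}$ counts the points that $i$ won against $j$, and $\norm{p}_1:=\sum_{i,j}p_{ij}$. We set $\sigma(r):=1/(1+e^{-r})$ and $\tau_t:=t(n-t)/n$.
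\end{Not}

\begin{Def}[Defect, loss]
Let $x\in\R^n$ and $p\in\cP$. The \emph{defect} $d(x,p)\in\cR$ and the \emph{loss} $\ell_p(x)$ are given by
\begin{equation*}
d(x,p)_i:=\sum_{j}\bigl(p_{ij}-(p_{ij}+p_{ji})\,\sigma(x_i-x_j)\bigr)\text{,}\qquad
\ell_p(x):=\sum_{i,j}p_{ij}\ln\bigl(1+e^{x_j-x_i}\bigr)\text{.}
\end{equation*}
We say that $y\in\R^n$ \emph{explains} $p$ if $d(y,p)=0$. Such a vector is not required to have sum zero.
\end{Def}

\begin{Rem}[Groups, mirror images]\label{Remsym}
The loss is the negative log-likelihood. It is convex with gradient $-d(\cdot,p)$, so the vectors explaining $p$ are the maximum likelihood ratings. Games inside a group $S$ cancel in its total defect, which is
\begin{equation}\label{cut}
d_S(x,p):=\sum_{i\in S}d(x,p)_i=\sum_{i\in S,\,j\notin S}\bigl(p_{ij}\,\sigma(x_j-x_i)-p_{ji}\,\sigma(x_i-x_j)\bigr)\text{.}
\end{equation}
If all results are reversed and all ratings are negated, then the defect changes sign and the loss is unchanged. We refer to this as the mirror image.
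\end{Rem}

\begin{Def}[Rating systems]
A \emph{history} $h$ is a finite sequence of games, each with a winner and a loser. The matrix $p(h)\in\cP$ counts the wins. A \emph{rating system} is any map $F$ from histories to $\cR$. It has \emph{amplitude} $2k$ if appending one game to a history changes $F$ by at most $2k$ in the norm $\norm{\cdot}_1$. For $m\geq1$ and $s\in[n-1]$, its \emph{worst defect} is
\begin{equation*}
D_s(F,m):=\max\bigl\{\abs{d_S(F(h),p(h))}\ \big|\ h\text{ has at most }m\text{ games},\ \abs{S}=s\bigr\}\text{.}
\end{equation*}
\end{Def}

\begin{Rem}[Norms, movement of groups]\label{Remmove}
We have $D_s=D_{n-s}$. The largest value of $\norm{d}_\infty$ is $D_1$, and the largest value of $\norm{d}_1$ is $2\max_sD_s$. Since rating changes have sum zero, amplitude $2k$ implies that one game changes the total rating of any group by at most $k$.
\end{Rem}

\begin{Exa}[Known systems]\label{Exaknown}
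The self-justifying rating $\elo_k(p)$ is the unique solution of $x=k\,d(x,p)$, and $h\mapsto\elo_k(p(h))$ has amplitude $2k$ (\cite{Lan}, theorem 3.3 and proposition 4.1). For $n\geq3$, it has no smaller amplitude: if player $1$ has beaten player $2$ very often, then a first win of player $3$ against player $1$ is worth almost $k$.

The classical Elo system, updated after each game, also has amplitude $2k$. Fix $k$, and let one player beat another $\frac m2$ times and then lose $\frac m2$ times. Each win increases the exponential of their rating difference by at most $e^{2k}-1$. So the difference is $\cO(\ln m)$ after the wins, and for large $m$ it ends below $-1$. As the score is even, the defect is of order $m$.
\end{Exa}

\begin{Lem}[Group sizes]\label{Lemsizes}
Let $v\in\cR$ and $1\leq s\leq\frac n2$. If $\abs{v(S)}\leq D$ for all groups $S$ of size $s$, then $\abs{v(U)}\leq\max\{2,\abs{U}/s\}\cdot D$ for every group $U$.
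\end{Lem}

\begin{proof}
The sum $\phi(t)$ of the $t$ largest components of $v$ is concave in $t$, and $\phi(0)=\phi(n)=0$. Hence $\phi(t)\leq\frac ts\phi(s)$ for $t\geq s$, and $\phi(t)\leq\frac{n-t}{n-s}\phi(s)\leq2\phi(s)$ for $t\leq s$. The same applies to $-v$.
\end{proof}

\begin{Rem}[Earlier work]\label{Remearlier}
The self-justifying rating is the ridge estimator of the Bradley--Terry model, see \cite{VF}. Upper bounds on the influence of one observation on such estimators are well known, both in general \cite{BE} and for paired comparisons \cite{Lan,Fag}. Chen, Jin and Yu \cite{CJY} prove a trade-off between stability and optimisation error over the class of all smooth convex losses, up to constant factors. Chakraborty, Luo and Barber \cite{CLB} study minimax estimation under stability constraints. These lower bounds are statistical, whereas ours are deterministic and use only the logistic loss of paired comparisons. The principle that a stable rule cannot travel far on few observations is familiar from packing arguments in differential privacy \cite{HT}.

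The work closest in technique is due to Shah \cite{Sha}. He shows that $m$ arranged games among sufficiently many players can raise a classical Elo rating to order $m^{1/3}$, and no higher up to a logarithmic factor. We borrow from him the ladders of players and, in proposition \ref{Prpelo} (ii), the device of counting the players above half the top rating. His bounds concern ratings produced by Elo-type updates. We know of no earlier lower bound for the defect that holds for all rating systems of a given amplitude.
\end{Rem}

\section{Construction}

\begin{Def}[Two-step rating]
Let $k>0$, $u\in\cR$ and $p\in\cP$. We denote by $J_k(u,p)\in\cR$ the solution of
\begin{equation*}
x=u+k\,d(x,p)\text{.}
\end{equation*}
It exists and is unique, being the minimiser of the strongly convex function $\frac12\norm{x-u}_2^2+k\,\ell_p(x)$. Thus $\elo_k(p)=J_k(0,p)$. For $\kappa>0$, the \emph{two-step rating} is
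\begin{equation*}
\elo_{k,\kappa}(p):=J_\kappa(\elo_k(p),p)\text{.}
\end{equation*}
\end{Def}

\begin{Rem}[Purpose of the second step]
Repeating a regularised fit from its own result is a classical device, known as the proximal point method \cite{Roc} or iterated Tikhonov regularisation. We will use it with $\kappa$ much smaller than $k$. A defect caused by wins against lower-rated players decays exponentially when the rating gap is widened, so a small correction removes most of it. A defect caused by wins against much higher-rated players does not react to small corrections. Theorem \ref{Thmtwo} determines how much can remain.
\end{Rem}

\begin{Lem}[Averaging]\label{Lemavg}
For a partition $\pi$ of $[n]$, let $A_\pi$ be the matrix that replaces each component of a vector by the mean over its block. Let $x=J_k(u,p)$ and $y\in\R^n$. Then there is a convex combination $Q$ of the matrices $A_\pi$ with
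\begin{equation}\label{avg}
x-y=Q\bigl(u-y+k\,d(y,p)\bigr)\text{.}
\end{equation}
In particular, $Q$ does not increase any of the norms $\norm{\cdot}_q$.
\end{Lem}

\begin{proof}
Set $\omega_{ij}:=k(p_{ij}+p_{ji})\int_0^1\sigma'\bigl(r(x_i-x_j)+(1-r)(y_i-y_j)\bigr)\,dr\geq0$. These weights are symmetric because $\sigma'$ is even. Their Laplacian $\Lambda$ satisfies $k\,d(y,p)-k\,d(x,p)=\Lambda(x-y)$. Hence (\ref{avg}) holds with $Q:=(I+\Lambda)^{-1}$.

Consider spanning forests on $[n]$ with one root in each tree, weighted by the product of the $\omega_{ij}$ over their edges. The matrix-forest theorem \cite{CS} states that $Q_{ij}$ is the fraction of the total weight carried by the forests in which the tree of $i$ has root $j$. The weight does not depend on the choice of roots. So, given the trees, each root is uniform in its tree, and $Q$ is the corresponding average of the $A_\pi$. (This form of the theorem appears in \cite{PABT}.)
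\end{proof}

\begin{Prp}[Amplitude]\label{Prpamp}
The two-step rating $\elo_{k,\kappa}$ has amplitude $2(k+\kappa)$.
\end{Prp}

\begin{proof}
We have $\norm{d(y,p)-d(y,p')}_1\leq2\norm{p-p'}_1$ for every $y$. Inserting $y=J_k(u',p')$ into (\ref{avg}) gives
\begin{equation*}
\norm{J_k(u,p)-J_k(u',p')}_1\leq\norm{u-u'}_1+2k\norm{p-p'}_1\text{.}
\end{equation*}
Apply this to each of the two steps.
\end{proof}

\section{Properties}

This section contains the upper bounds. They hold for all $p\in\cP$, so draws and weighted games are allowed.

\begin{Not}[Gaps]\label{Notgaps}
Let $x\in\cR$, with the players numbered such that $x_1\geq\dots\geq x_n$. For $t\in[n-1]$, set $g_t:=x_t-x_{t+1}$ and $X_t:=x([t])$. For a group $S$ of size $s$, summation by parts gives
\begin{equation}\label{coef}
x(S)=\sum_{t=1}^{n-1}c^S_t\,g_t\text{,}\qquad c^S_t:=\abs{S\cap[t]}-\frac{st}{n}\text{.}
\end{equation}
The coefficients satisfy
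\begin{equation}\label{tent}
c^S_t\leq c^{[s]}_t=\frac{\min\{s,t\}\,(n-\max\{s,t\})}{n}\leq\tau_s\text{,}\qquad\sum_{t=1}^{n-1}c^{[s]}_t=\frac{s(n-s)}2\text{.}
\end{equation}
In particular, $X_t\geq\tau_tg_t\geq g_t/2$.
\end{Not}

\begin{Lem}[Cost of gaps]\label{Lemgaps}
Let $x=\elo_k(p)$ be numbered as above, and let $k\norm{p}_1\leq M$. Then
\begin{align}
X_t&\leq k\sum_{i\leq t<j}p_{ij}\,\sigma(x_j-x_i)\qquad\text{for }t\in[n-1]\text{,}\label{support}\\
\sum_{t=1}^{n-1}X_t\,(e^{g_t}-1)&\leq M\text{.}\label{cost}
\end{align}
\end{Lem}

\begin{proof}
Inequality (\ref{support}) follows from $X_t=k\,d_{[t]}(x,p)$ and (\ref{cut}). Multiply it by $e^{g_t}-1$ and sum over $t$. The coefficient of $kp_{ij}$ on the right is
\begin{equation*}
\sigma(x_j-x_i)\sum_{t=i}^{j-1}(e^{g_t}-1)\leq\sigma(x_j-x_i)\,(e^{x_i-x_j}-1)\leq1\text{.}\qedhere
\end{equation*}
\end{proof}

\begin{Prp}[Defect of the self-justifying rating]\label{Prpelo}
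Let $x=\elo_k(p)$ and $k\norm{p}_1\leq M$. Let $S$ be a group of size $s$.
\begin{enumerate}[(i)]
\item If $L:=\ln(M/n^3)\geq1$, then $\abs{d_S(x,p)}\leq\frac{s(n-s)}{2k}\,(L+12)$.
\item In all cases, $\abs{d_S(x,p)}\leq\frac1k\min\{4sM^{1/3},\sqrt{sM},M\}$.
\end{enumerate}
\end{Prp}

\begin{proof}
We have $k\,d_S(x,p)=x(S)$. By passing to the mirror image, it is enough to bound $x(S)$ from above.

(i): Let $U:=\{t\mid g_t>L\}$ and $u:=\abs{U}$. We claim that $\sum_{t\in U}(g_t-L)\leq6n$, and we may assume $u\geq1$. Since $\tau_t\geq\frac12\min\{t,n-t\}$, the $j$-th smallest of the numbers $\tau_t$, $t\in U$, is at least $j/4$. Hence their sum is at least $u^2/8$, and their geometric mean is at least $u/(4e)$. From $c^{[t]}_r\geq\tau_r\tau_t/n$ and $g_r\geq1$ for $r\in U$, we get $X_t\geq\tau_tu^2/(8n)$. As $e^{g_t}-1\geq e^{g_t}/2$ on $U$, inequality (\ref{cost}) and the inequality of the means yield
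\begin{equation*}
\frac{u}{4e}\exp\Bigl(\frac1u\sum_{t\in U}g_t\Bigr)\leq\frac1u\sum_{t\in U}\tau_te^{g_t}\leq\frac{16nM}{u^3}\text{.}
\end{equation*}
Therefore $\sum_{t\in U}(g_t-L)\leq u\ln(64e)+4u\ln\frac nu\leq6u+4(n-u)\leq6n$. Now (\ref{coef}) and (\ref{tent}) give $x(S)\leq\frac{s(n-s)}2L+6n\tau_s=\frac{s(n-s)}2(L+12)$.

(ii): By (\ref{support}), $x(S)\leq X_s\leq M$. Summation by parts and (\ref{cost}) give $\norm{x}_2^2=\sum_tX_tg_t\leq M$, and so $x(S)\leq\sqrt{sM}$. It remains to show that $R:=x_1\leq4M^{1/3}$, and we may assume $R>0$. Let $r<n$ be the number of players rated above $R/2$. Then $r\leq4M/R^2$. For $t\leq r$, we have $X_t\geq tR/2$. Using $e^g-1\geq g^3/6$ in (\ref{cost}), we find $\sum_{t\leq r}tg_t^3\leq12M/R$. By H\"older's inequality,
\begin{equation*}
\Bigl(\frac R2\Bigr)^3\leq\Bigl(\sum_{t\leq r}g_t\Bigr)^3\leq\Bigl(\sum_{t\leq r}tg_t^3\Bigr)\Bigl(\sum_{t\leq r}t^{-1/2}\Bigr)^2\leq\frac{12M}R\cdot4r\leq\frac{192M^2}{R^3}\text{.}
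\end{equation*}
Thus $R^6\leq1536M^2<4^6M^2$.
\end{proof}

The factor $1-\frac2n$ enters the upper bounds through the next lemma.

\begin{Lem}[Omitting an inversion]\label{Leminv}
Let $S$ be a group of size $s$, and let $t\in[n-1]$ with $t\notin S$ and $t+1\in S$. Then
\begin{equation*}
\sum_{r\in[n-1]\setminus\{t\}}\max\{c^S_r,0\}\leq\frac{n-2}n\cdot\frac{s(n-s)}2\text{.}
\end{equation*}
\end{Lem}

\begin{proof}
Write $c_r:=c^{[s]}_r\geq0$ for $0\leq r\leq n$. If $[r]$ contains $a$ members and $b$ non-members of $S$, then
\begin{equation*}
c^S_r=\frac{a(n-s)-bs}{n}\leq\min\{c_a,c_{s+b}\}\text{.}
\end{equation*}
Let $\rho$ send the $a$-th member of $S$ to $a$ and the $b$-th non-member to $s+b$. Both $\rho(r)$ and $\rho(r+1)-1$ lie in $\{a,s+b\}$, so $c^S_r\leq c_{\rho(r)}$ and $c^S_r\leq c_{\rho(r+1)-1}$. We use the first bound for $r<t$ and the second one for $r>t$.

Now let $a$ and $b$ be the counts for $[t]$. The indices used for $r<t$ are $1,\dots,a$ and $s+1,\dots,s+b-1$. The indices used for $r>t$ are $a+1,\dots,s-1$ and $s+b,\dots,n-1$. So every index in $[n-1]\setminus\{s\}$ is used once, and the sum is at most $\frac{s(n-s)}2-\tau_s$. This is the asserted bound.
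\end{proof}

\begin{Thm}[Defect of the two-step rating]\label{Thmtwo}
Let $k,\kappa>0$, $T\geq14$ and $\gamma:=\ln(n^2T)$. Let $p\in\cP$ with $k\norm{p}_1\leq e^T$. Then every group $S$ of size $s$ satisfies
\begin{equation*}
\abs{d_S(\elo_{k,\kappa}(p),p)}\leq\frac{s(n-s)}2\left(\frac{n-2}n\cdot\frac Tk+\frac\gamma k+\frac\gamma\kappa\right)\text{.}
\end{equation*}
\end{Thm}

\begin{proof}
Let $x:=\elo_k(p)$ be numbered as in notation \ref{Notgaps}. Let $z:=\elo_{k,\kappa}(p)$ and $v:=d(z,p)$, so that $z=x+\kappa v$. By (\ref{support}), we have $g_t/2\leq X_t\leq e^{T-g_t}$, which forces $g_t\leq T$ for all $t$. Hence $x(S)\leq n^2T/8$ for every group $S$. We also note that $\gamma>4$ and
\begin{equation}\label{decay}
\sigma(r-\gamma)\leq e^{r-\gamma}\leq2e^{-\gamma}\sigma(r)\qquad\text{for }r\leq0\text{.}
\end{equation}
Call a group $\emptyset\neq S\subsetneq[n]$ \emph{lifted} if $\kappa(v_i-v_j)\geq\gamma$, i.e. $z_i-z_j\geq x_i-x_j+\gamma$, for all $i\in S$ and $j\notin S$.

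Step 1: We show that a lifted group $S$ of size $s$ satisfies
\begin{equation}\label{lifted}
k\,v(S)\leq\beta(s):=\frac{s(n-s)}2\Bigl(\frac{n-2}nT+\gamma\Bigr)\text{.}
\end{equation}
We may assume $v(S)\geq0$. By (\ref{cut}),
\begin{equation}\label{release}
x(S)-k\,v(S)=\sum_{i\in S,\,j\notin S}k\,(p_{ij}+p_{ji})\bigl(\sigma(z_i-z_j)-\sigma(x_i-x_j)\bigr)\text{.}
\end{equation}
All summands are non-negative. So $k\,v(S)\leq x(S)$, and each summand is at most $n^2T/8$.

Suppose first that $S=[s]$. For $i\in S$ and $j\notin S$, inequality (\ref{decay}) gives $\sigma(z_j-z_i)\leq2e^{-\gamma}\sigma(x_j-x_i)$, while $\sigma(z_i-z_j)\geq\sigma(x_i-x_j)\geq2e^{-\gamma}\sigma(x_i-x_j)$. By (\ref{cut}), $k\,v(S)\leq2e^{-\gamma}x(S)\leq\frac14\leq\beta(s)$.

Otherwise there is an index $t$ with $t\notin S$ and $t+1\in S$, and we prove $x(S)\leq\beta(s)$. If $g_t\leq\gamma$, this follows from (\ref{coef}) and lemma \ref{Leminv}, because the omitted term is at most $\tau_s\gamma\leq\frac{s(n-s)}2\gamma$.

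So let $g_t>\gamma$. By (\ref{decay}), we have $\sigma(z_{t+1}-z_t)\geq\sigma(\gamma-g_t)\geq\frac12e^\gamma\sigma(-g_t)$. The summand of (\ref{release}) with $(i,j)=(t+1,t)$ therefore gives
\begin{equation*}
k\,p_{t,t+1}\,\sigma(-g_t)\leq\frac{n^2T/8}{n^2T/2-1}\leq1\text{.}
\end{equation*}
Since $X_t\geq g_t/2>2$, the pairs $(i,j)\neq(t,t+1)$ contribute more than $1$ to the right side of (\ref{support}). As $k\norm{p}_1\leq e^T$, one of them has $x_i-x_j\leq T$. Hence $g_t+g_{t'}\leq T$ for some $t'\in\{t-1,t+1\}\cap[n-1]$. The choice of $t$ implies $c^S_t\leq c^S_{t'}$, so
\begin{equation*}
c^S_tg_t+c^S_{t'}g_{t'}\leq c^S_{t'}(g_t+g_{t'})\leq T\max\{c^S_{t'},0\}\text{.}
\end{equation*}
Again, (\ref{coef}) and lemma \ref{Leminv} give $x(S)\leq\beta(s)$.

Step 2: Let $\phi(s)$ be the sum of the $s$ largest components of $v$, and set
\begin{equation*}
\psi(s):=\phi(s)-\frac{\beta(s)}k-\frac{s(n-s)}2\cdot\frac\gamma\kappa\qquad(0\leq s\leq n)\text{.}
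\end{equation*}
Assume that $\psi$ has a positive maximum at $s$. Then $0<s<n$, and the second difference of $\psi$ at $s$ is not positive. The second difference of $\frac{s(n-s)}2$ is $-1$, so that of $\phi$ at $s$ is at most $-\gamma/\kappa$. This says that the $s$ largest components of $v$ form a lifted group. Then (\ref{lifted}) gives $\psi(s)\leq0$, a contradiction.

Thus $v(S)$ obeys the asserted bound for every $S$. So does $-v(S)=v([n]\setminus S)$.
\end{proof}

\begin{Rem}[Franchetti's constant]\label{Remfra}
For $1\leq q\leq\infty$, let $C_q$ be the smallest constant with $\norm{Y-\E Y}_q\leq C_q\norm{Y}_q$ for all real random variables $Y\in L^q$. Then $C_1=C_\infty=2$, $C_2=1$, and
\begin{equation*}
C_q=\max_{0\leq\alpha\leq1}\bigl(\alpha^{q-1}+(1-\alpha)^{q-1}\bigr)^{\frac1q}\bigl(\alpha^{\frac1{q-1}}+(1-\alpha)^{\frac1{q-1}}\bigr)^{1-\frac1q}\qquad(1<q<\infty)\text{.}
\end{equation*}
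The constant stays the same if only variables with two values are admitted. These results are due to Franchetti \cite{Fra} and M\'ori \cite{Mor}; see \cite{SS}, section 1.
\end{Rem}

\begin{Prp}[Bounds independent of the number of games]\label{Prpstrength}
Let $k>0$, $p\in\cP$ and $x=\elo_k(p)$. For all $y\in\R^n$ and $1\leq q\leq\infty$, we have
\begin{equation*}
\norm{d(x,p)}_q\leq\norm{d(y,p)}_q+\frac{C_q}k\norm{y}_q\qquad\text{and}\qquad\ell_p(x)\leq\ell_p(y)+\frac1{4k}\norm{y}_2^2\text{.}
\end{equation*}
\end{Prp}

\begin{proof}
By lemma \ref{Lemavg}, $d(x,p)=x/k=Q\,d(y,p)+\frac1k(y-Qy)$. Applying remark \ref{Remfra} to each block of a partition $\pi$ gives $\norm{y-A_\pi y}_q\leq C_q\norm{y}_q$. The same then holds for $Q$, which proves the first inequality. By convexity,
\begin{equation*}
\ell_p(x)-\ell_p(y)\leq\langle d(x,p),y-x\rangle=\frac1k\langle x,y-x\rangle\leq\frac1{4k}\norm{y}_2^2\text{.}\qedhere
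\end{equation*}
\end{proof}

\section{Optimality}

\begin{Def}[Ladders]
A list of players forms a \emph{ladder} of weight $W$ if each of them beats the next one $W$ times. The first player is its \emph{top}, the last one its \emph{bottom}, and two consecutive players form a \emph{link}. The \emph{lead} in a link is the rating of the winner minus that of the loser.
\end{Def}

\begin{Thm}[Many games]\label{Thmgames}
Let $0<k\leq1$ and $L:=\ln(km/n^3)\geq14$. The following hold for all $s\in[n-1]$.
\begin{enumerate}[(i)]
\item The self-justifying rating satisfies
\begin{equation*}
\frac{s(n-s)}{2k}\bigl(L-\ln(8L)\bigr)\leq D_s(\elo_k,m)\leq\frac{s(n-s)}{2k}(L+12)\text{.}
\end{equation*}
\item Every rating system $F$ of amplitude $2k$ satisfies
\begin{equation*}
D_s(F,m)\geq\frac{s(n-s)}{2k}\Bigl(\frac{n-2}nL-2\ln L-5\Bigr)\text{.}
\end{equation*}
\item Let $\theta:=\sqrt{(\ln L)/L}$. Let $F:=\elo_{(1-\theta)k,\,\theta k}$ if $n\leq\sqrt L$, and $F:=\elo_k$ otherwise. Then $F$ has amplitude $2k$, and with an absolute implied constant,
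\begin{equation*}
D_s(F,m)\leq\frac{s(n-s)}{2k}\Bigl(\frac{n-2}nL+\cO\bigl(\sqrt{L\ln L}\bigr)\Bigr)\text{.}
\end{equation*}
\end{enumerate}
\end{Thm}

\begin{proof}
Set $W:=\lfloor\frac m{2n}\rfloor\geq\frac m{4n}$ and $g:=L-\ln(8L)$. For $\delta\in\R$, we have
\begin{equation}\label{lead}
W\sigma(-\delta)\leq\frac{n^2L}k\quad\implies\quad1+e^\delta\geq\frac{e^L}{4L}\quad\implies\quad\delta\geq g\text{.}
\end{equation}

(i): The upper bound is proposition \ref{Prpelo} (i). For the lower bound, let the players $1,\dots,n$ form a ladder of weight $W$, and let $x$ be its self-justifying rating. Then $W\sigma(x_{t+1}-x_t)$ is the defect of $[t]$, which is at most $n^2L/k$ by the upper bound. So all leads are at least $g$, and (\ref{coef}) gives $x([s])\geq\frac{s(n-s)}2g$.

(ii): There is nothing to prove for $n=2$. We may assume $n\geq3$, $s\leq\frac n2$ and $D_s(F,m)\leq\frac{s(n-s)}{2k}L$. By lemma \ref{Lemsizes}, the defect of every group is then at most $\frac{n^2L}{2k}$ during the first $m$ games. Set
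\begin{equation*}
w:=\left\lfloor\frac{\tau_s}k\Bigl(\frac{n-2}2g-\ln L\Bigr)\right\rfloor\text{.}
\end{equation*}
Since $2\ln L\leq g\leq L$, we have $0\leq w\leq\frac{s(n-s)}{2k}L\leq\frac{n^2L}{8k}\leq\frac m2$.

Split the players into two leagues of sizes $s$ and $n-s$, and let each league play a ladder of weight $W$. After these games, one league has total rating at most $0$. Call it $A$, and call the other one $B$. Now let the bottom $a$ of $A$ beat the top $b$ of $B$ exactly $w$ times. At most $m$ games have been played. Let $p$ be their result and $x$ the final rating.

Consider a link with lead $\delta$ in either ladder. By (\ref{cut}), the part of that ladder above the link has defect at least $W\sigma(-\delta)-w$. So (\ref{lead}) applies, and $\delta\geq g$. If $\bar x_A$ and $\bar x_B$ denote the mean ratings of the leagues, it follows that
\begin{equation*}
x_a\leq\bar x_A-\frac{\abs{A}-1}2g\qquad\text{and}\qquad x_b\geq\bar x_B+\frac{\abs{B}-1}2g\text{.}
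\end{equation*}
By remark \ref{Remmove}, we have $x(A)\leq kw$. As $x(B)=-x(A)$, this gives $\bar x_A-\bar x_B=x(A)/\tau_s\leq kw/\tau_s$. Hence
\begin{equation*}
x_b-x_a\geq\frac{n-2}2g-\frac{kw}{\tau_s}\geq\ln L\text{,}
\end{equation*}
and $d_A(x,p)=w\,\sigma(x_b-x_a)\geq w-w/L$. Both $w/L$ and the rounding error in $w$ are at most $\frac{s(n-s)}{2k}$. Therefore
\begin{equation*}
d_A(x,p)\geq\frac{s(n-s)}{2k}\Bigl(\frac{n-2}ng-\frac2n\ln L-2\Bigr)\geq\frac{s(n-s)}{2k}\Bigl(\frac{n-2}nL-2\ln L-5\Bigr)\text{.}
\end{equation*}

(iii): If $n>\sqrt L$, then $\frac2nL\leq2\sqrt L$, and (i) is enough. Otherwise, the amplitude is given by proposition \ref{Prpamp}. We apply theorem \ref{Thmtwo} with $T:=\ln(km)=L+\cO(\ln L)$, so that $\gamma=\cO(\ln L)$. It yields
\begin{equation*}
D_s(F,m)\leq\frac{s(n-s)}{2k}\left(\frac1{1-\theta}\Bigl(\frac{n-2}nT+\gamma\Bigr)+\frac\gamma\theta\right)\text{.}
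\end{equation*}
Since $\theta\leq\frac12$, the bracket is $\frac{n-2}nL+\cO(\theta L+\theta^{-1}\ln L)$.
\end{proof}

\begin{Kor}[Fixed number of players]\label{Korfixed}
Fix $n\geq3$ and $0<k\leq1$. As $m\to\infty$, the largest norm of the defect within $m$ games is asymptotic to $\frac{\ln m}k$ times the following constants.
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{l|cc}
&$\norm{d}_\infty$&$\norm{d}_1$\\\hline
self-justifying rating&$\frac{n-1}2$&$\bigl\lfloor\frac{n^2}4\bigr\rfloor$\\
optimum at amplitude $2k$&$\frac{n-2}n\cdot\frac{n-1}2$&$\frac{n-2}n\cdot\bigl\lfloor\frac{n^2}4\bigr\rfloor$
\end{tabular}
\end{center}
For fixed $0<\theta<1$, the system $\elo_{(1-\theta)k,\,\theta k}$ does not depend on $m$, and its constants exceed the optimal ones by a factor of at most $1/(1-\theta)$.
\end{Kor}

\begin{proof}
The table follows from theorem \ref{Thmgames} and remark \ref{Remmove}. The last assertion is theorem \ref{Thmtwo} with $T=\ln(km)$.
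\end{proof}

If there are too few games to put all players into ladders, a short ladder could simply be moved. We prevent this by tying a crowd of players to it.

\begin{Lem}[Crowds]\label{Lemcrowd}
Let $0<k\leq1$. Let $s\geq1$ and $\nu\geq20$ be integers with $3s+2\nu+1\leq n$ and $2\nu^2(s+\nu)\leq km$. Then every rating system $F$ of amplitude $2k$ satisfies $D_s(F,m)\geq\frac{s\nu}{80k}$.
\end{Lem}

\begin{proof}
Set $w:=\lfloor\frac\nu{10k}\rfloor\geq\frac\nu{20k}$, and assume that $D_s(F,m)<sw/4$. By lemma \ref{Lemsizes}, the defect of a group of $t$ players is then smaller than $\max\{2s,t\}\cdot w/4$ in absolute value during the first $m$ games.

Let $2\nu+1$ players form a ladder of weight $W:=8(s+\nu)w$, and let $b$ be its middle player. Each of $s$ further players (the crowd) wins $10w$ games and loses $10w$ games against $b$. Let $x'$ be the rating at this time. At least $2s$ players have not played yet. We may assume that $s$ of them (the newcomers) are rated at most $x'_b$, since the other case is the mirror image. Each newcomer now beats the top of the ladder $w$ times. Let $x$ be the final rating. The number of games is $2\nu W+21sw\leq18\nu(s+\nu)w\leq m$.

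We have $\norm{x-x'}_1\leq2ksw\leq s\nu/5$. So fewer than $s/2$ players move by more than $2\nu/5$ between the two times.

A member of the crowd who is rated more than $1$ below $b$ has defect larger than $10w\tanh\frac12>4w$. So there are fewer than $s/8$ such members at either time. The same holds for those rated more than $1$ above $b$. Hence more than $s/2$ members are within $1$ of $b$ at both times, and one of them moves by at most $2\nu/5$. It follows that $x_b\geq x'_b-2\nu/5-2$.

Consider one of the $\nu$ links above $b$, with final lead $\delta$. The part of the ladder above the link has defect at least $W\sigma(-\delta)-sw$ and less than $(s+\nu)w$. Thus $\sigma(-\delta)<\frac14$ and $\delta>1$. So the top is rated at least $x_b+\nu\geq x'_b+2\nu/5$.

More than $s/2$ newcomers are rated at most $x'_b+2\nu/5$. Each of them has defect at least $w/2$, and the other newcomers have positive defect. Their total exceeds $sw/4$, a contradiction.
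\end{proof}

\begin{Thm}[Many players]\label{Thmplayers}
For every $K\geq1$, there is an $\varepsilon_K>0$ with the following property. Let $0<k\leq1$, $M:=km\leq(Kn)^3$ and $1\leq s\leq\frac n2$. Set $\Psi:=\min\{sM^{1/3},\sqrt{sM},M\}$. Then $D_s(\elo_k,m)\leq4\Psi/k$, and every rating system $F$ of amplitude $2k$ satisfies $D_s(F,m)\geq\varepsilon_K\Psi/k$.
\end{Thm}

\begin{proof}
The upper bound is proposition \ref{Prpelo} (ii). By lemma \ref{Lemsizes}, we have $D_s\geq D_{s'}/2$ for $s'\leq s$.

Suppose first that $M\geq(160K)^3$, so that $n\geq160$. Set
\begin{equation*}
s':=\bigl\lceil10^{-4}\min\{s,M\}\bigr\rceil\leq s\text{,}\qquad\nu:=\left\lfloor\min\Bigl\{\frac{M^{1/3}}{8K},\frac12\sqrt{M/s'}\Bigr\}\right\rfloor\text{.}
\end{equation*}
Then $s'\leq M/1600$ and $20\leq\nu\leq n/8$. It follows that $3s'+2\nu+1\leq n$. Both $2\nu^2s'$ and $2\nu^3$ are at most $M/2$. So lemma \ref{Lemcrowd} gives $D_{s'}\geq\frac{s'\nu}{80k}$, and
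\begin{equation*}
s'\nu\geq\frac1{16K}\min\{s'M^{1/3},\sqrt{s'M}\}\geq\frac{10^{-4}}{16K}\Psi\text{.}
\end{equation*}

Now let $M<(160K)^3$. Choose two players, and let the one whose initial rating is not higher win $w:=\min\{m,\lfloor1/k\rfloor\}$ games against the other. The winner ends at most $2kw\leq2$ ahead. Hence $kD_1\geq kw\,\sigma(-2)\geq\sigma(-2)\min\{M,\frac12\}$. This is enough, because $\Psi\leq M<(160K)^3$.
\end{proof}

\begin{Kor}[Optimality up to an absolute factor]\label{Korall}
There is an absolute constant $C$ such that $D_s(\elo_k,m)\leq C\cdot D_s(F,m)$ for all $n\geq3$, $s\in[n-1]$, $m\geq1$, $0<k\leq1$, and all rating systems $F$ of amplitude $2k$.
\end{Kor}

\begin{proof}
We may assume $s\leq\frac n2$. If $L=\ln(km/n^3)\geq100$, then $\frac{n-2}nL-2\ln L-5\geq L/6$, and theorem \ref{Thmgames} (i), (ii) applies. Otherwise, use theorem \ref{Thmplayers} with $K=e^{100/3}$.
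\end{proof}

Finally, we show that the constants in proposition \ref{Prpstrength} leave no room for improvement.

\begin{Thm}[Best constants]\label{Thmconst}
Let $k>0$ and $C\geq0$. For every $n\geq2$, let $F_n$ be a rating system of amplitude $2k$ for $n$ players.
\begin{enumerate}[(i)]
\item Let $1\leq q\leq\infty$. If $\norm{d(F_n(h),p(h))}_q\leq\frac Ck\norm{y}_q$ for all $n$, all histories $h$ and all $y\in\R^n$ explaining $p(h)$, then $C\geq C_q$.
\item If $\ell_{p(h)}(F_n(h))\leq\ell_{p(h)}(y)+\frac Ck\norm{y}_2^2$ for all such $n$, $h$ and $y$, then $C\geq\frac14$.
\end{enumerate}
\end{Thm}

\begin{proof}
We say that $i$ scores $u:v$ against $j$ if $i$ wins $u$ and loses $v$ of their games. If $y_i-y_j=\ln(u/v)$ for every pairing, then $y$ minimises the loss of each pairing separately, and so it explains the result. Throughout, $r\geq2$ and $N$ are integers, and $\lambda:=\ln N$ is large in terms of $r$ and $k$.

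Step 1: We construct the histories for finite $q$ and for (ii). Fix a rational $\alpha\in(0,1)$ and $\eta\in\R$. Let $n$ be large with $\alpha n$ an integer, and let $w,H\geq1$ be integers. Split the players into a league $A$ of size $\alpha n$ with a distinguished player $a$, and a league $B$ with three distinguished players $b,b^+,b^-$. Every other member of $A$ scores $H:H$ against $a$, and every other member of $B$ scores $H:H$ against $b$. Player $b^+$ scores $NH:H$ against $b$, and $b^-$ scores $H:NH$ against $b$.

If the total rating of $A$ is now at most $0$, then $a$ scores $rw:w$ against $b^+$. Otherwise, $a$ scores $w:rw$ against $b^-$. One of the cases occurs for infinitely many $H$. They are mirror images of each other, with $b^+$ and $b^-$ interchanged, so we assume that it is the first one. The result $p$ is explained by the vector $y$ with
\begin{equation*}
y_i=\lambda(\eta+1)+\ln r\quad(i\in A)\text{,}\qquad y_{b^\pm}=\lambda(\eta\pm1)\text{,}\qquad y_i=\lambda\eta\quad(i\in B\setminus\{b^+,b^-\})\text{.}
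\end{equation*}
This vector does not depend on $H$.

Let $x$ be the final rating, and let $H\to\infty$ with everything else fixed. Consider a player $i\notin\{a,b\}$, and let $j\in\{a,b\}$ belong to the same league. The defect of $i$ is a bounded term plus $H$ times a fixed strictly decreasing function of $x_i-x_j$, which vanishes at $y_i-y_j$. Likewise, $\ell_p(x)-\ell_p(y)$ is at least $H$ times a fixed strictly convex function of $x_i-x_j$ with minimum $0$ at $y_i-y_j$. So either hypothesis forces $x_i-x_j\to y_i-y_j$.

It follows that $x_a-\bar x_A\to0$ and $x_{b^+}-\bar x_B\to\lambda$, where the bars denote means. By remark \ref{Remmove}, $x(A)\leq k(r+1)w$. Hence we can fix $H$ such that
\begin{equation}\label{behind}
x_{b^+}-x_a\geq\lambda-1-\frac{k(r+1)w}{\alpha(1-\alpha)n}\text{.}
\end{equation}

Step 2: We prove (i) for $q<\infty$. Choose $w:=\bigl\lfloor\frac{\alpha(1-\alpha)n}{k(r+1)}(\lambda-1-\ln r)\bigr\rfloor$. Then (\ref{behind}) gives $\sigma(x_a-x_{b^+})\leq\frac1{r+1}$, so $d_A(x,p)=-d_B(x,p)\geq(r-1)w$. By H\"older's inequality,
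\begin{equation*}
n^{-1/q}\norm{d(x,p)}_q\geq\frac{(r-1)w}n\bigl(\alpha^{1-q}+(1-\alpha)^{1-q}\bigr)^{1/q}\text{.}
\end{equation*}
Let $Y$ take the value $\eta+1$ with probability $\alpha$, and the value $\eta$ otherwise. Then $\norm{Y-\E Y}_q=\alpha(1-\alpha)\bigl(\alpha^{1-q}+(1-\alpha)^{1-q}\bigr)^{1/q}$. As $n\to\infty$, the hypothesis yields
\begin{equation*}
\frac{r-1}{r+1}\,(\lambda-1-\ln r)\,\norm{Y-\E Y}_q\leq C\bigl(\lambda\norm{Y}_q+\ln r\bigr)\text{.}
\end{equation*}
Letting first $\lambda$ and then $r$ tend to infinity, we obtain $\norm{Y-\E Y}_q\leq C\norm{Y}_q$. By scaling and continuity, this holds for all variables with two values. So $C\geq C_q$ by remark \ref{Remfra}.

Step 3: We prove (ii). Choose $\alpha:=\frac12$, $\eta:=-\frac12$ and $w:=\bigl\lfloor\frac{n\lambda}{8k(r+1)}\bigr\rfloor$. Then $x_{b^+}-x_a\geq\frac\lambda2-1$ by (\ref{behind}). The loss of the pairing of $a$ and $b^+$ is at least $rw(\frac\lambda2-1)$ at $x$, and at most $(r+1)w\ln2$ at $y$. No other pairing has a smaller loss at $x$ than at $y$. As $n\to\infty$, the hypothesis yields
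\begin{equation*}
\frac\lambda8\left(\frac r{r+1}\Bigl(\frac\lambda2-1\Bigr)-\ln2\right)\leq C\Bigl(\frac\lambda2+\ln r\Bigr)^2\text{.}
\end{equation*}
Letting $\lambda$ and then $r$ tend to infinity gives $C\geq\frac14$.

Step 4: We prove (i) for $q=\infty$. Set $w:=\bigl\lfloor\frac{\lambda-2-\ln r}{k(r+1)}\bigr\rfloor\geq1$. We use a league $B$ of $l$ players including a player $b$, one player $b^+$ outside $B$, and $2l$ newcomers. There are three stages.
\begin{enumerate}[(a)]
\item Every other member of $B$ scores $H:H$ against $b$. Up to the mirror image, $l$ of the newcomers are then rated no higher than $b$.
\item Player $b^+$ scores $NG:G$ against $b$. Among those $l$ newcomers, let $a$ be one whose rating moves least in this stage.
\item Player $a$ scores $rw:w$ against $b^+$.
\end{enumerate}
The results after (a) and after (c) are explained by vectors $y$ with $\norm{y}_\infty\leq\frac12(\lambda+\ln r)$. At both times, all individual defects are thus bounded in absolute value by $\Delta:=\frac C{2k}(\lambda+\ln r)$, whatever the integers $G$, $l$ and $H$ are. We choose these in turn. Let $G$ be so large that the bound for $b^+$ forces $x_{b^+}\geq x_b+\lambda-1$ in the final rating $x$. Let $l$ be at least $8k$ times the number of games in (b) and (c). Let $H$ be so large that all members of $B$ are within $\frac14$ of $b$ at both times.

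During (b) and (c), the rating moves by at most $l/4$ in the norm $\norm{\cdot}_1$. So some member of $B$ moves by at most $\frac14$, and $b$ moves by at most $\frac34$. Player $a$ rises by at most $\frac14$ in (b), and by at most $k(r+1)w$ in (c). Hence
\begin{equation*}
x_a\leq x_b+1+k(r+1)w\leq x_{b^+}-\ln r\text{,}
\end{equation*}
and the defect of $a$ is at least $(r-1)w$. Thus $(r-1)w\leq\Delta$. Letting $\lambda$ and then $r$ tend to infinity gives $C\geq2=C_\infty$.
\end{proof}

\begin{Rem}[Open points]
In the range $km=\cO(n^3)$, we have determined the optimal worst defect only up to a constant factor. Also, an additional win always raises the winner's self-justifying rating (\cite{Lan}, proposition 4.3), and we make no such claim for the two-step rating. We do not know whether the factor $1-\frac2n$ can be reached by a system with this property.
\end{Rem}

\end{document}
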